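# Fully blind quantum tomography: the states that calibrate their own measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum state tomography needs calibrated measurements, and calibration needs known states. Blind tomography tries to obtain both from one data set. We consider $N$ qubits read out by completely unknown, arbitrarily noisy single-qubit measurements, and determine exactly which pure states allow this. The data fix the state and all measurements, up to local unitaries and complex conjugation, if and only if the state is genuinely entangled and an explicit $9N\times 9N$ matrix of two-point correlations is non-singular. For mixed states we find a sharp threshold. When $N\ge9$, almost every state with more than $3\sqrt N$ zero eigenvalues can be reconstructed blindly, and almost no state with fewer can. We also give a noise-robust algorithm whose cost is polynomial in the dimension. Knowing only the handedness of each qubit's measurement axes, it recovers random states, cluster states and half-filled Dicke states together with the measurements.

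## 1 Introduction

Quantum devices are improved by measuring what they do and correcting the difference from what they should do. State tomography is the most detailed diagnostic for a state preparation, but its output is only as good as one's description of the detectors. That description is in turn obtained by measuring states that are presumed known.

Roth, Wilkens, Hangleiter and Eisert [1] proposed to escape this circle by using the low rank of laboratory states. They proved that a state and a vector of calibration parameters can be recovered together under a restricted isometry property, which they verified for Gaussian random observables. Their motivating case was that of Pauli measurements with single-qubit errors. There they treated the errors to first order, found numerically that their provable algorithm fails, and used a heuristic instead.

Blind calibration has since been demonstrated with trapped ions [2]. That work asks how many calibration errors can be recovered at once, and which properties make a state a good probe.

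In this work, we answer both questions for single-qubit measurements, with no error model and no assumption that the errors are small.

### 1.1 Provable blind tomography without an error model

Call a state *self-calibrating* if its statistics under unknown single-qubit measurements, together with its rank, determine the state and the measurements up to the unavoidable symmetries.

Our main result, Theorem 4, classifies the self-calibrating pure states. The criterion is genuine entanglement together with positivity of a number $\gamma$, the *sensitivity*, which depends only on two-qubit marginals. Positivity of $\gamma$ says that no infinitesimal miscalibration goes unnoticed. The substance of the theorem is that this excludes every other explanation of the data, however distant. The corresponding statement is false for five-level systems.

Theorem 5 treats mixed states and shows that low rank is far more than identifiability requires. On ten qubits, almost every state of rank at most $1014$ is self-calibrating, and almost no state of rank $1015$ or more is. For almost every state of such a rank $r$ and almost every device, $O(rd\log\log d)$ of the $d^2$ correlators suffice, where $d=2^N$.

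### 1.2 Efficient blind tomography

The sensitivity also controls the cost of recovery (Theorem 7). Given a rough calibration, a least-squares iteration converges for every self-calibrating pure state. Its error is at most $O(\sqrt{N/\gamma})$ times that of linear inversion with perfectly known detectors. If the single-qubit marginals are close to maximally mixed, a geodesically convex program extracts the rough calibration from the data.

### 1.3 Related work

Self-calibrating tomography was demonstrated with an unknown rotation angle in Ref. [3]. Without structural assumptions, each qubit carries a twelve-parameter ambiguity between preparation and measurement [4]. Ref. [5] allows correlated readout noise but trusts the gates preceding the readout. This leaves one free parameter, which purity can fix. Ref. [6] proves local identifiability of states and readout errors, assuming that a linearized map is injective. The uniqueness results of Refs. [7, 8] use several preparations together with prior knowledge, such as projectivity of the measurements. We know of no earlier global uniqueness theorem for one unknown state and entirely untrusted, noisy single-qubit measurements.

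Self-testing needs no dimension assumption and now covers pure entangled states in general [9, 10]. It certifies a prescribed target from the statistics of nearly ideal measurements. Here there is no target, and the measurements may be too noisy to violate a Bell inequality. The answers differ too: GHZ and W states can be self-tested but are not self-calibrating.

Several ingredients come from elsewhere. Positivity of $\gamma$ resembles non-degeneracy of an error-correcting code, and known codes have been used to estimate noise [11, 12]. The first part of Lemma 8 is the Popescu–Rohrlich lemma [13]. Our use of a Lie algebra of transversal symmetries follows Eastin and Knill [14]. The convex program is an instance of tensor scaling [15–17], and its analysis follows the approach of Ref. [18].

Section 2 describes the experiment and Section 3 defines the problem. Section 4 gives the algorithm, Section 5 the theorems and Section 6 examples. The proofs are in the appendices.

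## 2 Quantum state tomography with unknown single-qubit measurements

Let $\rho$ be a state of $N\ge2$ qubits. On qubit $j$ the apparatus has three settings with outcomes $\pm1$. Setting $a$ has effects $(1\pm M_{j,a})/2$, where $M_{j,a}$ is Hermitian and $\|M_{j,a}\|\le1$. Put $M_{j,0}=\sigma_0=1$ and expand in Pauli matrices:
$$
M_{j,a}=\sum_{b=0}^3(C_j)_{ab}\,\sigma_b,\qquad C_j=\begin{pmatrix}1&0\\ \mu_j&A_j\end{pmatrix},\quad \mu_j\in\mathbb R^3,\ A_j\in\mathbb R^{3\times3}. \tag{1}
$$
A *device* is such a family with all $C_j$ invertible, that is, an informationally complete one. All $12N$ parameters are unknown. The model includes, to all orders, the single-qubit errors of Ref. [1], as well as decoherence and biased readout. It excludes crosstalk.

The outcome statistics are equivalent to the correlators
$$
y_\alpha=\operatorname{Tr}[\rho\,M_{1,\alpha_1}\otimes\cdots\otimes M_{N,\alpha_N}],\qquad \alpha\in\{0,1,2,3\}^N .
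$$
We identify a matrix with its vector of Pauli coefficients, which rescales the Frobenius norm by $\sqrt d$. Then $y=C\rho$ with $C=C_1\otimes\cdots\otimes C_N$.

Purity and entanglement do not suffice to separate $C$ from $\rho$. For a GHZ state, dephasing in the first detector gives the same data as dephasing in the second.

## 3 Formal problem definition

A *local map* is a product $\Lambda=\Lambda_1\otimes\cdots\otimes\Lambda_N$ of invertible linear maps on $\mathbb C^{2\times2}$ that preserve trace and Hermiticity. Each $\Lambda_j$ has the block form in (1) and acts affinely on Bloch vectors. Positivity is not required.

A *gauge map* $\Gamma$ is a conjugation by single-qubit unitaries, possibly followed by the transposition of all qubits. Replacing $(\rho,C)$ by $(\Gamma\rho,C\Gamma^{-1})$ never changes the data.

**Problem 1** (Fully blind tomography). *Given $y=C\rho$ and $r=\operatorname{rank}\rho$, recover the state $\rho$ and the device $C$ up to a gauge map.*

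**Definition 2** (Self-calibration). *A state $\rho$ of rank $r$ is self-calibrating if the following holds for every device $C$. Whenever $C'\rho'=C\rho$ for a device $C'$ and a state $\rho'$ of rank at most $r$, the two pairs differ by a gauge map.*

This is equivalent to the condition:

> **(R)** Every local map that sends $\rho$ to a state of rank at most $r$ is a gauge map.

Indeed, equal data give $\rho'=C'^{-1}C\rho$. Conversely, any local map $\Lambda$ arises in this way from the devices $C'_j=1\oplus\lambda I_3$ and $C_j=C_j'\Lambda_j$, for small $\lambda>0$.

Write $\sigma_{ja}$ for $\sigma_a$ on qubit $j$. For a tuple $c=(c_1,\dots,c_N)$ of complex $3\times3$ matrices, set $\|c\|^2=\sum_j\|c_j\|_F^2$ and
$$
\mathcal D_c(X)=\sum_{j=1}^N\sum_{a,b=1}^3(c_j)_{ab}\,\sigma_{ja}X\sigma_{jb}.
$$

**Definition 3** (Sensitivity). *For a pure state $\rho=\psi\psi^\dagger$ and $Q=1-\rho$, let*
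$$
\gamma(\psi)=\min_{\|c\|=1}\|Q\,\mathcal D_c(\rho)\,Q\|_F^2 .
$$

Thus $\gamma>0$ means that the $9N$ vectors $Q\sigma_{ja}\psi\otimes\overline{Q\sigma_{jb}\psi}$ are linearly independent. Their Gram matrix has entries
$$
G_{ja,ka'}\,\overline{G_{jb,kb'}},\qquad\text{where}\quad G_{ja,kb}=\langle\sigma_{ja}\sigma_{kb}\rangle-\langle\sigma_{ja}\rangle\langle\sigma_{kb}\rangle ,
$$
and $\gamma$ is its least eigenvalue. It is a principal submatrix of $G\otimes\bar G$, so $\lambda_{\min}(G)^2\le\gamma\le1$.

A pure state is *genuinely entangled* if it is not a product across any bipartition of the qubits.

## 4 Algorithm

The input is an estimate $\hat y$ of $y$ with $\hat y_{0\ldots0}=1$.

### 4.1 Rough calibration by scaling

Let $\hat\mu_j$ collect the estimated means of the three observables on qubit $j$. For a tuple $B$ of invertible real $3\times3$ matrices, define
$$
\hat C_j(B)=\begin{pmatrix}1&0\\ \hat\mu_j&B_j^{-1}\end{pmatrix},\qquad z(B)=\hat C(B)^{-1}\hat y,\qquad f(B)=\log\|z(B)\|-\frac14\sum_j\log|\det B_j| .
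$$
Let $D_j(B)$ be the lower right $3\times3$ block of the $j$th marginal of $zz^T/\|z\|^2$, minus $I_3/4$. The tuple $D$ is the gradient of $f$.

> **Algorithm 1** (Scaling, with tolerance $\delta$)
> 1. Set $B_j=I_3$ for all $j$.
> 2. While $\|D(B)\|>\sqrt N\delta$, replace every $B_j$ by $e^{-D_j(B)/(2N)}B_j$.
> 3. Return $\hat C(B)$.

### 4.2 Refinement by least squares

Every Hermiticity-preserving map on $\mathbb C^{2\times2}$ with traceless output can be written uniquely as $-i[H,\cdot\,]+\mathcal L[c]$ [19]. Here $H$ is traceless Hermitian, $c$ is Hermitian, and
$$
\mathcal L[c](X)=\sum_{a,b=1}^3c_{ab}\big(\sigma_aX\sigma_b-\tfrac12\{\sigma_b\sigma_a,X\}\big).
$$
The commutator generates a gauge map. The remaining part is visible on the kernel of the state.

> **Algorithm 2** (Refinement of a guess $\hat C$). Repeat:
> 1. Compute $X=\hat C^{-1}\hat y$, its top unit eigenvector $\varphi$, and $Q_\varphi=1-\varphi\varphi^\dagger$.
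> 2. Find the Hermitian tuple $\hat c$ minimizing $\|Q_\varphi(X-\mathcal D_{\hat c}(\varphi\varphi^\dagger))Q_\varphi\|_F$.
> 3. Replace every $\hat C_j$ by $\hat C_je^{\mathcal L[\hat c_j]}$.

An iteration costs $O(Nd^2)$ arithmetic operations in Algorithm 1 and $O(d^3)$ in Algorithm 2.

## 5 Recovery guarantees

**Theorem 4** (Classification of pure states). *A pure state $\psi$ of $N\ge2$ qubits is self-calibrating if and only if it is genuinely entangled and $\gamma(\psi)>0$.*

The proof is in Appendix A. The criterion can be checked after the experiment. If the source is pure and some exact pure-state fit satisfies the criterion, then that fit is correct up to a gauge map, however it was found.

Below, "almost every" refers to Lebesgue measure on the manifold of states of a given rank.

**Theorem 5** (Rank threshold). *Let $N\ge9$ and $1\le r\le d$.*

*(a) If $d-r>3\sqrt N$, almost every state of rank $r$ is self-calibrating.*

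*(b) If $d-r<3\sqrt N$, almost no state of rank $r$ is self-calibrating.*

The rank imposes $(d-r)^2$ equations, and a device has $9N$ parameters beyond the gauge. A single spare equation therefore gives global uniqueness. Moreover, at low rank most correlators are redundant.

**Proposition 6** (Number of correlators). *For all $N$ and $r$ there is a set of at most $(2rd+12N)\log_2(2N+4)$ correlators with the following property. For almost every rank-$r$ state and device, any state of rank at most $r$ and any device that reproduce these correlators reproduce all of them.*

This count exceeds the number of state parameters by a factor $O(\log\log d)$. Both results are proved in Appendix B.

We turn to the algorithm. Let $\rho=\psi\psi^\dagger$, and let $\hat\rho=C^{-1}\hat y$ be the linear estimate of an experimenter who knows the device. Define
$$
\epsilon=\|\hat\rho-\rho\|_F,\qquad \kappa=\max_j\|C_j^{-1}\|,\qquad \eta(\hat C)=\min_{\Gamma\ \mathrm{gauge}}\sum_j\|\Gamma_j\hat C_j^{-1}C_j-I_4\| .
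$$
The quantity $\epsilon$ accounts for both statistical error and any impurity of the source. Let $n_j$ and $\hat n_j$ be the Bloch vectors of qubit $j$ in $\rho$ and $\hat\rho$.

**Theorem 7** (Efficient recovery). *There are constants $c_0,c_1>0$ such that the following holds for every device and every pure state with $\gamma>0$. All implied constants are absolute.*

*(a) Start Algorithm 2 from a guess with error $\eta_0$, and suppose $\epsilon,\eta_0^2\le c_0\gamma/N$. After $l$ iterations the error is*
$$
\eta_l\le2^{-l}\eta_0+O\big(\sqrt{N/\gamma}\;\epsilon\big).
$$
*Up to a gauge map, the state computed from this guess is within $O(\eta_l+\epsilon)$ of $\rho$ in Frobenius norm.*

*(b) Suppose that all $\det A_j$ have the same sign and that*
$$
\epsilon+\sum_j\big(|n_j|+|\hat n_j|\big)\le\delta\le c_1(\gamma/N)^{3/2}.
$$
*Then Algorithm 1 stops after $O(N\log(2\kappa)/\delta^2)$ iterations with $\eta=O(N\delta/\gamma)$, and the hypotheses of (a) hold.*

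The proof is in Appendix C. The sign condition is one bit of prior knowledge per qubit.

With $S$ shots per correlator from a pure source, each entry of $\hat y$ has variance at most $1/S$. Hence
$$
\mathbb E\,\epsilon^2\le\kappa^{2N}d/S,\qquad \mathbb E\,|\hat n_j-n_j|^2\le3\kappa^2/S.
$$
For fixed $\kappa$, the sample complexity and running time are therefore polynomial in $d$, $1/\gamma$ and the inverse accuracy.

## 6 Examples

**States that fail.** Suppose that $g\psi=g'\psi$ for non-scalar operators $g,g'$ on two different qubits. Then $Q(g\rho g^\dagger-g'\rho g'^\dagger)Q=0$, so $\gamma=0$. This excludes GHZ states, using $\sigma_3$, and W states, using the lowering operator. By Lemma 8 below, every pure state of two or three qubits also fails.

**Stabilizer states.** A genuinely entangled stabilizer state with a stabilizer of weight two fails for the same reason. Without such a stabilizer, $G=I$ and $\gamma=1$. A connected graph state is thus self-calibrating exactly when the graph has no leaf and no two vertices with the same neighbours apart from each other. Rings of length at least five and square lattices of side at least three qualify. Their Bloch vectors vanish, so Theorem 7(b) applies.

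**Dicke states.** Let $\psi$ be the uniform superposition of the strings of weight $w$, with $2\le w\le N-2$. The families $\sigma_j^-\psi$, $\sigma_j^+\psi$ and $Q\sigma_{j3}\psi$ lie in different weight sectors, so the nine types of products in Definition 3 can be treated separately.

The first family is independent, because $\sum_{j\notin T}t_j=0$ for all sets $T$ of size $w-1$ forces $t=0$. The second is independent by symmetry. The third consists of non-zero vectors whose only relation is that they sum to zero, so their projectors are independent. Hence $\gamma>0$. For $w=N/2$, Theorem 7(b) applies.

Since $\gamma=0$ is a polynomial condition, it follows that **almost every pure state of $N\ge4$ qubits is self-calibrating**.

**Random states.** For Haar-random $\psi$, a non-trivial Pauli operator $P$ has $\mathbb E\langle P\rangle^2=1/(d+1)$. With probability $1-O(N^2/\sqrt d)$, the squared expectations of weights one and two therefore sum to at most $d^{-1/2}$. Then $\gamma=1-O(d^{-1/4})$ and $\sum_j|n_j|\le\sqrt N d^{-1/4}$. For large $N$, Theorem 7 recovers the state and the device to any accuracy.

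**Higher dimensions.** Let $\psi$ be the uniform superposition over a $[4,2,3]$ Reed–Solomon code over $\mathbb F_5$. Its two-site marginals are maximally mixed, so it is genuinely entangled and the analogue of $\gamma$ is positive. The map
$$
|x\rangle\langle x'|\mapsto|2x-x'\rangle\langle2x'-x|
$$
is invertible and preserves trace and Hermiticity. Applied to every site, it fixes $\psi\psi^\dagger$, because the code is linear. It is not a gauge map, since it sends $|0\rangle(\langle0|+\langle1|)$ to a matrix of rank two. Theorem 4 thus fails in dimension five.

## 7 Summary and outlook

One unknown state can calibrate all the single-qubit detectors that measure it. We have characterized the pure states that do so, located the rank at which generic states stop doing so, and shown that the sensitivity $\gamma$ governs robust recovery.

Some questions remain open. Theorem 5 omits $N<9$ and the case $d-r=3\sqrt N$. That theorem and Proposition 6 concern exact data and come without an efficient algorithm. For pure states with large Bloch vectors, our algorithm needs a rough calibration. Finally, crosstalk within blocks of qubits leads to higher local dimensions, where a classification must account for discrete ambiguities like the one above.

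## Appendix A: Proof of the classification

We use condition (R), with $\rho=\psi\psi^\dagger$.

### A.1 Necessity

If $\psi$ is a product across a cut, transposing one side gives a pure state. This is not a gauge map.

Suppose that $\gamma=0$. The kernel of $c\mapsto Q\mathcal D_c(\rho)Q$ is closed under $c\mapsto c^\dagger$, so it contains a Hermitian $c\ne0$. Put $\tilde\sigma_{ja}=\sigma_{ja}-\langle\sigma_{ja}\rangle$ and $\mathcal K_j(X)=\sum_{a,b}(c_j)_{ab}\tilde\sigma_{ja}X\tilde\sigma_{jb}$. Since $\tilde\sigma_{ja}\psi=Q\sigma_{ja}\psi$, we have $\sum_j\mathcal K_j\rho=0$. Thus $\bigotimes_je^{s\mathcal K_j}$ fixes $\rho$.

For small real $s$, define
$$
g_j=\big(e^{-s\mathcal K_j^\dagger}(1)\big)^{1/2},\qquad\Lambda_j(X)=g_j\,e^{s\mathcal K_j}(X)\,g_j .
$$
These maps preserve trace and Hermiticity, and $\Lambda\rho$ is a pure state. If $c_j\neq0$, the derivative of $\Lambda_j$ at $s=0$ is not a commutator. So $\Lambda$ is not a gauge map for small $s\ne0$.

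### A.2 Preliminaries for sufficiency

From now on $\psi$ is genuinely entangled, $\gamma>0$, and $\Lambda\rho=\phi\phi^\dagger$ for a local map $\Lambda$. We first show that every $\Lambda_j$ is triangular in suitable bases, and then that it is a conjugation.

Identify $uv^T$ with $u\otimes v$, so that $\rho=\psi\otimes\bar\psi$. Transposes of linear maps refer to the bilinear pairing $(X,Y)=\operatorname{Tr}X^TY$. A *Kronecker map* on $\mathbb C^{2\times2}$ is a map $a\otimes b$ with $a,b$ invertible. Write $L\sim L'$ if $L'=B'LB$ for Kronecker maps $B,B'$.

Let $J$ send a $2\times2$ matrix to its cofactor matrix. Then $(Jw,w)=2\det w$ and $J=J^T=J^{-1}$. Put $K(L)=JL^TJL$. Kronecker maps satisfy $B^TJB\propto J$, and hence
$$
L\sim L'\ \Rightarrow\ K(L')\text{ is similar to a multiple of }K(L),\qquad K(L^{-T})=JK(L)^{-1}J. \tag{2}
$$

Regard $\psi$ as a multilinear polynomial $\psi(u_1,\dots,u_N)$ in vectors $u_l\in\mathbb C^2$. Factors of a multilinear polynomial are multilinear in disjoint sets of the $u_l$. Genuine entanglement therefore means that $\psi$ is irreducible.

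**Lemma 8** (Contractions). *Fix $j\ne k$. Let $m(u)$ be the $2\times2$ matrix obtained from $\psi$ by inserting $u_l$ for all $l\ne j,k$, with rows indexed by qubit $k$. Then $m(u)$ is invertible for generic $u$, and these matrices span a space of dimension at least three. In particular, $N\ge4$.*

*Proof.* If $\det m$ vanished identically, unique factorization would give $m=pq^T$ with polynomial vectors $p,q$. Then $\psi=(u_k^Tp)(q^Tu_j)$ would be reducible. So some value $m_0$ is invertible.

If the span had dimension at most two, it would lie in $\operatorname{span}\{m_0,gm_0\}$ for a non-scalar $g$. Every $m(u)$ would then satisfy $gm=m\,(m_0^{-1}gm_0)$. This is a relation $g\psi=g'\psi$ between non-scalar operators on qubits $k$ and $j$. As noted in Section 6, it forces $\gamma=0$. ∎

Let $T(w_1,\dots,w_N)=(\rho,w_1\otimes\cdots\otimes w_N)$, and define $T'$ likewise from $\phi\phi^\dagger$. On arguments $w_l=u_l\otimes v_l$ these forms equal $\psi(u)\bar\psi(v)$ and $\phi(u)\bar\phi(v)$. The maps $L_j=\Lambda_j^{-T}$ preserve Hermiticity and the identity matrix, and
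$$
T(w_1,\dots,w_N)=T'(L_1w_1,\dots,L_Nw_N). \tag{3}
$$

The two-dimensional spaces of singular $2\times2$ matrices are $u\otimes\mathbb C^2$ and $\mathbb C^2\otimes v$. We call them *null planes*. Qubit $l$ is *ruled* if $L_l$ maps some null plane onto a null plane. Annihilators of null planes are null planes, so it is equivalent to ask this of $\Lambda_l$.

Hermitian conjugation commutes with $L_l$ and exchanges the two families of null planes. At a ruled qubit we may therefore apply unitaries to $\psi$ and $\phi$ so that $\theta_lL_l$ preserves both $\mathbb C^2\otimes e_0$ and $e_0\otimes\mathbb C^2$. Here $\theta_l$ is either the identity or matrix transposition. There are then invertible upper triangular matrices $a_{l,0},a_{l,1}$ with
$$
\theta_lL_l(u\otimes e_0)=a_{l,0}u\otimes e_0,\qquad\theta_lL_l(u\otimes e_1)\in a_{l,1}u\otimes e_1+\mathbb C^2\otimes e_0 .
$$

**Lemma 9** (Eliminating ruled qubits). *Let $R$ be a set of ruled qubits. Choose $x\in\{0,1\}^R$ of least weight such that $\bar\psi$ does not vanish identically when $v_l=e_{x_l}$ for $l\in R$. Put $a_l=a_{l,x_l}$. Then (3) remains true if, for each $l\in R$, we insert $u_l\otimes e_{x_l}$ into $T$ and $\theta_l(a_lu_l\otimes e_{x_l})$ into $T'$.*

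*Proof.* Apply (3) with $w_l=L_l^{-1}\theta_l(a_lu_l\otimes e_{x_l})$. This equals $u_l\otimes e_{x_l}$, plus an element of $\mathbb C^2\otimes e_0$ when $x_l=1$. On expanding $T$, every additional term evaluates $\bar\psi$ on a string of smaller weight, and so vanishes. ∎

### A.3 Every qubit is ruled

At a qubit that is not ruled, a curve of rank-one matrices still keeps rank one under $L_l$. Together with Lemma 9, this reduces (3) to two qubits.

**Lemma 10.** *Every qubit is ruled.*

*Proof.* For an unruled qubit $l$, consider the form $F_l(u,v)=\det L_l(u\otimes v)$ of bidegree $(2,2)$. It vanishes on no null plane. Hence it is non-zero and has no factor depending on only one of $u,v$. Choose an irreducible component $\mathcal C_l\subset\mathbb P^1\times\mathbb P^1$ of its zero set. This curve projects onto both factors.

Suppose that $j$ is unruled, and take any $k\neq j$.

*Step 1: reduction to two qubits.* Apply Lemma 9 to the set $R$ of ruled qubits other than $k$. At each unruled $l\ne j,k$, insert $w_l=u_l\otimes v_l$ with $(u_l,v_l)\in\mathcal C_l$, so that $L_lw_l$ also has rank one. These choices form a point $\xi$ of the irreducible variety $\Xi=(\mathbb P^1)^R\times\prod_l\mathcal C_l$.

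The two sides of (3) become $(Bw_j,w_k)$ and $(B'L_jw_j,L_kw_k)$. Here $B=m\otimes m'$ and $B'=p\otimes p'$, where $m,m',p,p'$ are contractions of $\psi,\bar\psi,\phi,\bar\phi$. Thus
$$
\Lambda_kB(\xi)=B'(\xi)L_j . \tag{4}
$$
The vectors $u_l$ range over all directions, as do the $v_l$ at unruled qubits. By Lemma 8 and the choice of $x$, the matrix $m$ is invertible and $m'\ne0$ on a non-empty Zariski-open set $\Xi^\circ$. This set is dense and connected.

If $m'$ had rank one at a point of $\Xi^\circ$, then $B$ and $B'$ would both have rank two. Their kernels would be null planes with $L_j\ker B=\ker B'$, which is impossible. So $B$ and $B'$ are invertible on $\Xi^\circ$, and $\Lambda_k\sim L_j$.

In particular, $k$ is unruled. Hence all qubits are unruled, and the relation holds for all ordered pairs. With a third qubit $l$ we obtain
$$
L_j\sim\Lambda_l\sim L_k\sim\Lambda_j=L_j^{-T}. \tag{5}
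$$

*Step 2: $F_j$ is a square.* Fix $\xi_0\in\Xi^\circ$. Put $a=m(\xi_0)^{-1}m(\xi)$ and $b=m'(\xi_0)^{-1}m'(\xi)$. Equation (4) gives $L_j(a\otimes b)=B'(\xi_0)^{-1}B'(\xi)L_j$, so
$$
F_j(au,bv)\propto F_j(u,v).
$$
Up to scalars, the pairs $(a,b)$ form a connected family containing the identity. By Lemma 8, the matrices $a$ span at least three dimensions.

Suppose that $F_j$ is irreducible. Its discriminant in $v$ is a quartic form in $u$, which by Gauss's lemma is not a square. It therefore has finitely many roots in $\mathbb P^1$, at least two of them distinct. Each $a$ permutes the roots and, by connectedness, fixes each one. Then all $a$ are diagonal in one basis, a contradiction.

Thus $F_j=(u^Tg_1v)(u^Tg_2v)$ with $g_1,g_2$ invertible. Suppose that $h=g_1g_2^{-1}$ is not scalar. By connectedness $a^Tg_ib\propto g_i$ for both $i$, so $a^Tha^{-T}\propto h$. Determinants show that the factor is $\pm1$, and connectedness makes it $1$. The commutant of $h$ is two-dimensional, again a contradiction.

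Hence $F_j=(u^Tgv)^2$ with $g$ invertible.

*Step 3: $F_j$ cannot be a square.* The quadratic form $\det L_jw-(g,w)^2$ vanishes on singular matrices, so it equals $\alpha\det w$ for some $\alpha$. Therefore
$$
K(L_j)=\alpha+2Jg\,(g,\cdot\,).
$$
Its eigenvalues are $\alpha,\alpha,\alpha$ and $\alpha'=\alpha+4\det g\ne\alpha$. By (2) and (5), $K(L_j)$ is similar to a multiple of its inverse. This forces $\alpha'^2=\alpha^2$, so $\alpha'=-\alpha$.

The maps $L_j$ and $K(L_j)$ preserve Hermiticity and so have real traces and determinants. Hence $2\alpha=\operatorname{Tr}K(L_j)$ is real, and
$$
0<(\det L_j)^2=\det K(L_j)=-\alpha^4 .
$$
This contradiction proves the lemma. ∎

### A.4 Completion of the proof

*Step 1: reduction to a symmetry of $\rho$.* Apply Lemma 9 to all qubits. The left side is a non-zero multiple of $\psi(u)$. The right side is a polynomial in the $u_l$ with $\theta_l=\mathrm{id}$, times a polynomial in the remaining $u_l$. Since $\psi$ is irreducible, all $\theta_l$ agree. After a global transposition they are all the identity, and
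$$
\phi(a_1u_1,\dots,a_Nu_N)\propto\psi(u).
$$
Define $\Theta_j=\big((a_j\otimes\bar a_j)^{-1}L_j\big)^T$. Then (3) gives $\big(\bigotimes_j\Theta_j\big)\rho\propto\rho$. Each $\Theta_j$ preserves Hermiticity and lies in $\mathfrak b\otimes\mathfrak b$, where $\mathfrak b$ is the algebra of lower triangular $2\times2$ matrices.

Let $t_{00},t_{01},t_{10}=\bar t_{01},t_{11}$ be the diagonal entries of $\Theta_j$. Then $t_{00}$ and $t_{11}$ are positive multiples of the corresponding entries $\ell_{00},\ell_{11}$ of $L_j$. We have $\ell_{11}=1$ because $L_j$ fixes the identity. Now insert $e_0\otimes e_0$ at qubit $j$ of (3), and identity matrices elsewhere. This gives $(\rho_j)_{00}=\ell_{00}(\rho'_j)_{00}$ for the marginals $\rho_j,\rho_j'$ of $\psi,\phi$. Since $\rho_j$ has full rank, $\ell_{00}>0$. Thus $t_{00},t_{11}>0$.

*Step 2: a power of $\Theta_j$ is a Kronecker map.* The tuples in $GL_4(\mathbb C)^N$ whose product has $\rho$ as an eigenvector form an algebraic group. An element $(\mathcal K_j)$ of its Lie algebra satisfies $Q\big(\sum_j\mathcal K_j\rho\big)Q=0$.

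Expand $\mathcal K_j(X)$ in the terms $\sigma_aX\sigma_b$. Since $\gamma>0$, all coefficients with $a,b\ge1$ vanish, so $e^{\mathcal K_j}$ is a Kronecker map. The identity component of the group thus consists of tuples of Kronecker maps. There are finitely many components, so for some $n\ge1$ every $\Theta_j^n$ is a Kronecker map.

The ratio $t_{00}t_{11}/(t_{01}t_{10})$ is multiplicative on invertible elements of $\mathfrak b\otimes\mathfrak b$, and equals $1$ on Kronecker maps. For $\Theta_j$ it is a positive $n$th root of unity, hence $1$.

The diagonal of $\Theta_j$ is therefore that of $g\otimes\bar g$ for a diagonal $g$. Let $E=e_1e_0^T$ and $P=e_0e_0^T$. Removing this factor on the left leaves $1+E\otimes D+\bar D\otimes E+\zeta'E\otimes E$, with $D$ diagonal. Left multiplication by $(1-sE)\otimes(1-\bar sE)$ shifts $D$ by the scalar $-s$, so we can make $D$ a multiple of $P$. Consequently
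$$
\Theta_j=(g\otimes\bar g)\big(1+\tau P\otimes E+\bar\tau E\otimes P+\zeta E\otimes E\big),\qquad g=\begin{pmatrix}g_0&0\\g_1&g_2\end{pmatrix}, \tag{6}
$$
where $g,\tau,\zeta$ depend on $j$. Put $\omega=g_0/g_2\ne0$, so that $g^{-1}Eg=\omega E$.

*Step 3: $\tau=0$.* In blocks with respect to the first tensor factor, write $\Theta_j=\left(\begin{smallmatrix}\alpha&0\\\nu&\beta\end{smallmatrix}\right)$. By (6),
$$
p:=\beta^{-1}\nu=\tfrac{g_1}{g_2}(1+\tau E)+\bar\tau P+\zeta E,\qquad q:=\beta^{-1}\alpha-1=\omega(1+\tau E)-1 .
$$
Consider the vector $\psi\otimes\bar\psi\otimes\bar\psi$. Let $\Theta_j'$ be $\Theta_j$ acting on qubit $j$ of the first and second copies, and $\Theta_j''$ the same on the first and third. The products $\Theta_j'\Theta_j''$ and $\Theta_j''\Theta_j'$ both have diagonal blocks $\alpha\otimes\alpha$ and $\beta\otimes\beta$. Their lower left blocks are $\nu\otimes\alpha+\beta\otimes\nu$ and $\alpha\otimes\nu+\nu\otimes\beta$. Hence
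$$
(\Theta_j''\Theta_j')^{-1}\Theta_j'\Theta_j''=1+W_j,\qquad W_j=E\otimes(p\otimes q-q\otimes p).
$$

Our vector is an eigenvector of both $\bigotimes_j\Theta_j'$ and $\bigotimes_j\Theta''_j$. It is therefore fixed by $\bigotimes_j(1+W_j)=\exp\sum_jW_j$. Since $\sum_jW_j$ is nilpotent, it annihilates the vector.

Apply $Q\otimes\bar Q\otimes\bar Q$, which removes every term containing an identity factor. With $x_j=QE_j\psi$ and $z_j=QP_j\psi$, we obtain
$$
\sum_j\omega_j|\tau_j|^2\big(x_j\otimes\bar z_j\otimes\bar x_j-x_j\otimes\bar x_j\otimes\bar z_j\big)=0 .
$$
Because $\gamma>0$, the $2N$ vectors $x_j\otimes\bar z_j$ and $x_j\otimes\bar x_j$ are independent, and in particular $x_j\ne0$. So every $\tau_j$ vanishes.

*Step 4: $\zeta=0$.* Now (6) gives
$$
\Theta_j^n=(g\otimes\bar g)^n\Big(1+\zeta\sum_{i=0}^{n-1}|\omega|^{2i}\,E\otimes E\Big).
$$
This is a Kronecker map only if $\zeta=0$. Thus $\Theta_j=g\otimes\bar g$, and $L_j(w)=h_jwh_j^\dagger$ for some $h_j$. Since $L_j$ fixes the identity, $h_j$ is unitary. So $\Lambda$ is a gauge map, which proves Theorem 4. ∎

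## Appendix B: The rank threshold and the number of correlators

We use standard dimension theory for complex varieties [20] and semialgebraic sets [21].

Let $\mathcal R_s$ be the manifold of complex $d\times d$ matrices of rank $s$. It has codimension $(d-s)^2$. For an invertible product map $\Lambda$, put
$$
Z_s(\Lambda)=\{X\in\mathcal R_s:\operatorname{rank}\Lambda X\le s\}.
$$
Call $\Lambda$ *rank-increasing* if some $\Lambda_j$ sends a rank-one matrix to a rank-two matrix. This says that $K(\Lambda_j)$ is not scalar, so the property passes to $\Lambda^{-1}$ and, by (2), to $\Lambda^T$.

**Lemma 11** (Small rank). *Let $d\ge16$ and $1\le s\le d/2$. If $\Lambda$ is rank-increasing, then $Z_s(\Lambda)$ has codimension at least $(d-3)/2$ in $\mathcal R_s$.*

*Proof.* Consider the closed cone
$$
\tilde Z=\{(U,V)\in(\mathbb C^{d\times s})^2:\operatorname{rank}\Lambda(UV^T)\le s\}.
$$
Its codimension is at most that of $Z_s$ in $\mathcal R_s$. Every component of a cone contains $0$. Hence the codimension of $\tilde Z$ is at least that of its intersection with any linear subspace, measured inside that subspace.

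Relabel the qubits so that $\Lambda=\Lambda_1\otimes\Lambda'$ and $\Lambda_1(uv^T)$ has rank two. Take the subspace $U=u\otimes U'$, $V=v\otimes V'$, where $U',V'\in\mathbb C^{m\times s}$ and $m=d/2$. On it, $\tilde Z$ is given by $U'V'^T\in\mathcal Y$, where
$$
\mathcal Y=\{Y:\operatorname{rank}\Lambda'Y\le t\},\qquad t=\lfloor s/2\rfloor.
$$
Writing $\Delta(i)=i(2m-i)$, we have $\dim\mathcal Y=\Delta(t)$.

The pairs with $\operatorname{rank}U'=a$ and $\operatorname{rank}U'V'^T=i$, where $i\le a\le s$, form a stratum of codimension
$$
(m-a)(s-a)+(m-i)(a-i)\ \ge\ \tfrac12\big(\Delta(s)-\Delta(i)\big).
$$
This stratum maps onto the rank-$i$ matrices with isomorphic fibres. The condition $U'V'^T\in\mathcal Y$ thus adds at least $\max\{0,\Delta(i)-\Delta(t)\}$ to the codimension. In every case the total is at least $\frac12(\Delta(s)-\Delta(t))$.

Finally, $e=s-t$ lies in $[1,d/4]$, and $\Delta(s)-\Delta(t)=e(d-s-t)\ge e(d-3e)$. By concavity in $e$, this is at least $d-3$. ∎

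**Lemma 12** (All ranks). *Let $N\ge9$ and $(d-r)^2>9N$. If $\Lambda$ is rank-increasing, then $Z_r(\Lambda)$ has codimension greater than $9N$ in $\mathcal R_r$.*

*Proof.* For $N\ge9$ we have $(d-3)/2>18N$, so Lemma 11 covers $r\le d/2$. We reduce the case $k=d-r<d/2$ to that lemma by passing to normal vectors.

Suppose that $Z\subset Z_r(\Lambda)$ is irreducible of codimension $e\le9N$ in $\mathcal R_r$. After shrinking $Z$, it is smooth and $\Lambda X$ has constant corank $k'\ge k$ on it. Then $\Lambda Z$ has codimension $e'=k^2+e-k'^2$ in $\mathcal R_{d-k'}$, with $0\le e'\le e$. In particular $k'^2\le(d/2-1)^2+9N$, so $k'\le d/2$.

For $X$ of corank $k$, the annihilator of the tangent space of $\mathcal R_{d-k}$ is
$$
\mathcal N_X=\{Y:YX^T=X^TY=0\}.
$$
It has dimension $k^2$, and its elements have rank at most $k$. For each corank, the pairs $(X,Y)$ with $Y\in\mathcal N_X$ form a variety of dimension $d^2$.

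For $X\in Z$, both $\mathcal N_X$ and $\Lambda^T\mathcal N_{\Lambda X}$ lie in the annihilator of the tangent space of $Z$, which has dimension $k^2+e$. Their intersection therefore has dimension at least $k'^2-e=k^2-e'>0$. Shrink $Z$ so that this dimension is constant. The pairs $(X,Y)$ with $Y$ in the intersection then form an irreducible variety $\mathcal V$, and
$$
\dim\mathcal V\ge d^2-e-e'\ge d^2-18N .
$$

On a dense open part of $\mathcal V$, the matrices $Y$ and $\Lambda^{-T}Y$ have constant ranks $s,s'\in[1,d/2]$. The variety of all pairs with $X\in\mathcal R_r$ and $Y\in\mathcal N_X\cap\mathcal R_s$ has dimension at most $d^2$. It maps onto $\mathcal R_s$ with isomorphic fibres, by $GL_d\times GL_d$ equivariance. Hence the matrices $Y$ arising from this part of $\mathcal V$ have codimension at most $18N$ in $\mathcal R_s$.

The same argument for the pairs $(\Lambda X,\Lambda^{-T}Y)$ shows that the matrices $\Lambda^{-T}Y$ have codimension at most $18N$ in $\mathcal R_{s'}$. If $s'\le s$, the first set lies in $Z_s(\Lambda^{-T})$. Otherwise the second lies in $Z_{s'}(\Lambda^T)$. Either case contradicts Lemma 11. ∎

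*Proof of Theorem 5(a).* Consider first the rank-increasing local maps. Following $\Lambda$ by local unitaries does not change $Z_r(\Lambda)$. By polar decomposition, we may thus assume that the linear part of each Bloch map is symmetric. This leaves $9N$ real parameters.

For each such map, Lemma 12 shows that the Hermitian points of $Z_r(\Lambda)$ have real dimension at most $r(2d-r)-9N-1$. Their union is a semialgebraic cone of dimension less than $r(2d-r)$. It therefore meets the rank-$r$ states in a null set.

If $\Lambda$ is not rank-increasing, each $\Lambda_j$ maps the Bloch sphere into itself and so is orthogonal. Then $\Lambda$ is a local unitary conjugation composed with the transposition of a subset of the qubits. It remains to exclude the finitely many proper, non-empty subsets.

For $1\le r<d$, the singular locus of the variety of rank at most $r$ is the variety of rank at most $r-1$. By induction, an invertible linear map preserving the former also preserves rank one. A proper partial transposition does not. Multiples of rank-$r$ states are Zariski dense in $\mathcal R_r$, so the partial transpose of almost every such state has rank above $r$. ∎

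*Proof of Theorem 5(b).* Let $\mathcal S$ be the semialgebraic set of self-calibrating states of rank $r$. Let $\mathcal P$ be the $9N$-dimensional set of local maps whose Bloch maps have symmetric positive definite linear parts.

The map $(\rho,\Lambda)\mapsto\Lambda\rho$ is injective on $\mathcal S\times\mathcal P$. Indeed, $\Lambda\rho=\Lambda'\rho'$ implies $\Lambda=\Lambda'\Gamma$ for a gauge map $\Gamma$, and uniqueness of the polar decomposition gives $\Gamma=\mathrm{id}$. So $\dim\mathcal S\le d^2-1-9N$. The rank-$r$ states have the larger dimension $d^2-1-(d-r)^2$. ∎

*Proof of Proposition 6.* Write $\rho=UU^\dagger$ with $U\in\mathbb C^{d\times r}$, at first without normalization. The correlators are polynomials of degree at most $N+2$ in $n=2rd+12N$ real variables $x$. Let $\mathbb K\subset\mathbb C(x)$ be the field they generate.

Choose a transcendence basis of $\mathbb K$ among the correlators, generating a field $\mathbb K_0$. Complete it by coordinates $x_I$ to a transcendence basis of $\mathbb C(x)$. Bézout's theorem gives
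$$
[\mathbb K:\mathbb K_0]=[\mathbb K(x_I):\mathbb K_0(x_I)]\le[\mathbb C(x):\mathbb K_0(x_I)]\le(N+2)^n .
$$
Adjoining a correlator outside the current field at least doubles the degree. Hence at most $n+n\log_2(N+2)$ correlators generate $\mathbb K$.

Every $y_\alpha$ then satisfies an identity $q_\alpha y_\alpha=p_\alpha$, where $p_\alpha,q_\alpha$ are polynomials in the chosen correlators and $q_\alpha$ is non-zero for almost all $x$. At such $x$, agreement on the chosen correlators implies agreement on all. This property is invariant under rescaling $U$, so it also holds for almost every normalized state and device. ∎

## Appendix C: Convergence proof

*Proof of Theorem 7(a).* Algorithm 2 commutes with gauge maps. We may thus assume that $\hat C_j^{-1}C_j=\mathrm{id}+\mathcal E_j$, with $\sum_j\|\mathcal E_j\|=\eta$ and $\eta^2\le c_0\gamma/N$. Write $\mathcal E_j=-i[H_j,\cdot\,]+\mathcal L[c_j]$. In Frobenius norm,
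$$
X=\rho+\sum_j\mathcal E_j\rho+O(\eta^2+\epsilon),\qquad \varphi\varphi^\dagger=\rho+O(\eta+\epsilon).
$$
We have $Q_\varphi\rho Q_\varphi=O((\eta+\epsilon)^2)$ and $Q\big(\sum_j\mathcal E_j\rho\big)Q=Q\mathcal D_c(\rho)Q$. Both $\sum_j\mathcal E_j$ and $\mathcal D_c$ have norm $O(\eta)$. It follows that
$$
\|Q_\varphi(X-\mathcal D_c(\varphi\varphi^\dagger))Q_\varphi\|_F=O(\eta^2+\epsilon).
$$
The minimizer $\hat c$ has no larger residual.

For a unit tuple $c'$, the map $\mathcal D_{c'}$ has norm $O(\sqrt N)$. For small $c_0$ this gives
$$
\sqrt{\gamma(\varphi)}\ge\sqrt\gamma-O\big(\sqrt N(\eta+\epsilon)\big)\ge\sqrt\gamma/2 .
$$
Therefore $\|\hat c-c\|=O\big((\eta^2+\epsilon)/\sqrt\gamma\big)$.

The updated map $e^{-\mathcal L[\hat c_j]}(\mathrm{id}+\mathcal E_j)$ differs from conjugation by $e^{-iH_j}$ by $O(\|\hat c_j-c_j\|_F+\|\mathcal E_j\|^2)$. Summing over $j$, the new error satisfies
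$$
\eta'\le c_2\sqrt{N/\gamma}\,(\eta^2+\epsilon)
$$
for an absolute constant $c_2$. If $2c_2\sqrt{c_0}\le1$, then $\eta'^2\le c_0\gamma/N$ and $\eta'\le\eta/2+c_2\sqrt{N/\gamma}\,\epsilon$. Induction completes the proof. ∎

*Proof of Theorem 7(b).* After a global transposition, all $\det A_j$ are positive. Let $B_j^*=A_j^{-1}$. Since $\hat\mu_j=\mu_j+A_j\hat n_j$,
$$
\hat C_j(B)^{-1}C_j=(1\oplus B_jA_j)\begin{pmatrix}1&0\\-\hat n_j&I_3\end{pmatrix}. \tag{7}
$$
Read as a matrix, $z(B^*)$ is therefore within $O(\delta)$ of $\rho$ in Frobenius norm.

*Step 1: derivatives.* Let $h$ be a unit tuple of real symmetric $3\times3$ matrices. Put $\mathcal H=\sum_j(0\oplus h_j)$, so that $\|\mathcal H\|\le\sqrt N$. The function $g(s)=f(e^{sh}B)$ satisfies
$$
g'=\langle\mathcal H\rangle-\tfrac14\sum_j\operatorname{Tr}h_j=\sum_j\operatorname{Tr}h_jD_j,\qquad g''=2\operatorname{Var}\mathcal H\le2N,\qquad|g'''|\le4\sqrt N g''.
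$$
Moments are taken in the normalized vector $z(e^{sh}B)$. The last bound holds because $g'''$ is four times the third central moment.

*Step 2: behaviour at $B^*$.* As a map on $2\times2$ matrices, $0\oplus h_j$ equals
$$
X\mapsto\tfrac14(\operatorname{Tr}h_j)X+\sum_{a,b}(c_j)_{ab}\sigma_aX\sigma_b,\qquad c_j=\tfrac12h_j-\tfrac14(\operatorname{Tr}h_j)I_3 ,
$$
as one checks by diagonalizing $h_j$. Here $1/4\le\|c\|\le1/2$.

If $z(B^*)$ were exactly $\rho$, then $g'(0)$ would be $\sum_jn_j^Tc_jn_j=O(\delta)$. The standard deviation of $\mathcal H$ would be at least $\|Q\mathcal D_c(\rho)Q\|_F\ge\sqrt\gamma/4$. The error in $z(B^*)$ changes both quantities by $O(\sqrt N\delta)$. So on every ray from $B^*$ we have $|g'(0)|=O(\sqrt N\delta)$ and $g''(0)\ge\gamma/32$.

Integrating the bound on $g'''$ gives
$$
g'(s)\ge\frac{\gamma}{128\sqrt N}\big(1-e^{-4\sqrt Ns}\big)-O(\sqrt N\delta).
$$
Since $N\delta/\gamma\le c_1$, for small $c_1$ we conclude that
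$$
g'(s)\le\sqrt N\delta\quad\Longrightarrow\quad s=O(\sqrt N\delta/\gamma). \tag{8}
$$

*Step 3: termination and accuracy.* Every iterate has positive determinants. By polar decomposition it has the form $B_j=O_je^{sh_j}B_j^*$, with $O_j\in SO(3)$, $s\ge0$ and $\|h\|=1$. The rotations $O_j$ change neither $f$ nor $\|D\|$.

Convexity and (8) give $f\ge f(B^*)-O(N\delta^2/\gamma)\ge f(B^*)-O(1)$. Since $\|A_j\|\le\sqrt3$ and $|\det B_j^*|\le\kappa^3$, the initial value is at most $f(B^*)+O(N\log(2\kappa))$. By $g''\le2N$, each iteration lowers $f$ by at least $\|D\|^2/(4N)>\delta^2/4$. This proves the bound on the number of iterations.

At termination $g'(s)\le\|D\|\le\sqrt N\delta$. The rotations $O_j$ form a gauge map, so (7) and (8) give
$$
\eta=O(\sqrt Ns+\delta)=O(N\delta/\gamma).
$$
Thus $\eta^2=O(c_1^2\gamma/N)$ and $\epsilon\le c_1\gamma/N$, and the hypotheses of (a) hold for small $c_1$. ∎
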